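# On the gain from optimizing PageRank over a random set of links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PageRank Optimization, some links of a graph are free and are switched on or off in favor of a target node. We ask how much can be gained when each link is free independently with probability $p$, the zapping probability $c$ is fixed, and every node keeps at least one outgoing link. We measure the gain by the expected sum, over all targets, of the optimal PageRanks. Its worst case over $n$-node graphs has a threshold at $p=c$. It tends to $c(1-p)/(c-p)$ below the threshold, is asymptotic to $c\log n/\log\log\log n$ at the threshold, and grows polynomially above it. We also find the exact exponent of the optimal PageRank of a typical node in a union of $d$ random permutations, for fixed $d\ge2$.

## 1 Introduction

PageRank scores a webpage by the frequency with which a random surfer visits it [BP98]. The surfer follows links, except that at each step he *zaps* to a random page with some probability $c$, typically $0.15$. In the PageRank Optimization problem (PRO), some edges are *free*, and one looks for the configuration of these edges that is best for a target node.

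One motivation for PRO is unreliable data. If some links may be broken, PRO gives the highest score that a page could have [IT09]. The same computation certifies the robustness of classifiers on graphs [BG19]. Csáji et al. solved PRO in polynomial time as a Markov Decision Process (MDP) [CJB14]; see also [FABG13]. Hollanders et al. studied Policy Iteration (PI) on PRO and showed that a fixed zapping probability keeps its running time polynomial [HDJ12].

We ask whether zapping also keeps the *answer* under control. *What proportion of the links, chosen at random, can be made free before PRO inflates the scores by an unbounded factor?*

Classical stability results bound the $\ell_1$ effect of one modification of the graph [NZJ01]. They do not settle the question, because in PRO each target has its own configuration. The closest result we know concerns a stronger controller and a walk without zapping.

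**Theorem 1** (Azar et al. [ABK+96]). *On a connected regular undirected graph with $n$ nodes and bounded degree, a controller who is allowed to choose each step with a fixed probability $\varepsilon>0$ can raise the stationary probability of any given node from $1/n$ to $n^{-1+\Omega(\varepsilon)}$.*

Haslegrave et al. extended this polynomial gain to further classes of graphs [HSS22]. In that model, any fixed amount of control suffices.

Our first contribution is to show that PRO has a threshold instead, when edges are free independently with probability $p$. If $p<c$, the optimal scores have a bounded expected sum on every graph, and we find the best bound. If $p>c$, this sum can grow polynomially. Our second contribution is the exact worst-case asymptotics at $p=c$, together with the order of the exponent as $p\downarrow c$. Our third is the exact exponent for a typical node of a random regular digraph, in the permutation model.

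## 2 The gain is bounded exactly when $p<c$

Let $G=(V,E)$ be a digraph with $n$ nodes, each with at least one outgoing edge. Loops and parallel edges are allowed. Fix $c,p\in(0,1)$ and put
$$\beta=1-c,\qquad \rho=\frac{1-c}{1-p}.$$
Each edge belongs to the set $F$ of free edges independently with probability $p$. The edges of $H=E\setminus F$ are *fixed*. A *policy* is a set $\mu$ of active edges, with $H\subseteq\mu\subseteq E$, that contains an edge out of every node.

For $S\subseteq E$, let $d_S(u)$ be the out-degree of $u$ in $S$. Let $\gamma$ be a walk of length $|\gamma|=t$, with nodes $u_0,\dots,u_t$, edges $e_1,\dots,e_t$ and edge set $E(\gamma)$. Put
$$P_S(\gamma)=\frac1n\prod_{i=1}^{t}\frac1{d_S(u_{i-1})}\quad\text{if }E(\gamma)\subseteq S,$$
and $P_S(\gamma)=0$ otherwise. Then $\sum_{|\gamma|=t}P_S(\gamma)\le1$. The PageRank of $v$ and its optimal value are
$$\pi^\mu_v=c\sum_{\gamma\text{ ending at }v}\beta^{|\gamma|}P_\mu(\gamma),\qquad \pi^*_v=\max_\mu\pi^\mu_v .$$

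Equivalently, $\pi_v^\mu$ is the average entry of the vector $h^\mu$ that solves $h^\mu=c\mathbf 1_v+\beta\mathbf P_\mu h^\mu$, where $\mathbf P_\mu$ is the transition matrix of $\mu$. This is a discounted MDP, so some policy maximizes all entries of $h^\mu$ at once [Put94]. For each $F$ and $v$, we fix such a policy $\mu_v$.

We study
$$W(G)=\mathbb E\sum_{v\in V}\pi^*_v,\qquad W_n=\sup_{|V|=n}W(G).$$
Without optimization the scores sum to $1$, so $W(G)$ is the average factor gained by a node, weighted by its original PageRank.

**Theorem 2.** *If $p<c$, then every graph satisfies*
$$W(G)\le \frac{c(1-p)}{c-p},$$
*and $W_n$ converges to this bound. If $p=c$, then $W_n\to\infty$. If $p>c$, then $W_n\ge n^{\Omega(1)}$.*

For example, with $c=0.15$ and $p=0.1$, the average gain is at most $2.7$ on every graph.

The idea is to let each walk choose its own best configuration. This configuration does not depend on which edges of the walk are free, so an elementary conditioning applies, of a kind familiar in percolation. Write $\hat H=H\cup E(\gamma)$.

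**Lemma 3.** *Fix a walk $\gamma$. Every policy satisfies $P_\mu(\gamma)\le P_{\hat H}(\gamma)$. The set $\hat H$ is independent of $F\cap E(\gamma)$, and for every function $f\ge0$,*
$$\mathbb E\big[P_{\hat H}(\gamma)f(\hat H)\big]=(1-p)^{-|E(\gamma)|}\,\mathbb E\big[P_H(\gamma)f(H)\big].$$

*Proof.* If $P_\mu(\gamma)>0$, then $\mu\supseteq\hat H$, which gives the inequality. The set $\hat H$ depends only on the edges outside $E(\gamma)$. It has the law of $H$ conditioned on $E(\gamma)\subseteq H$. This event has probability $(1-p)^{|E(\gamma)|}$, and $P_H(\gamma)$ vanishes outside it. ∎

We define two measures on pairs $(F,\gamma)$, where $v$ denotes the last node of $\gamma$:
$$Q(F,\gamma)=\Pr(F)\,c\beta^{|\gamma|}P_{\mu_v}(\gamma),\qquad A(F,\gamma)=\Pr(F)\,c\beta^{|\gamma|}P_{\hat H}(\gamma).$$
The total mass of $Q$ is $W(G)$. Lemma 3 gives
$$Q\le A,\qquad A(|\gamma|=t)\le c\rho^t. \tag{1}$$
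Moreover, under $A$ and given $(\hat H,\gamma)$, the edges of $E(\gamma)$ are free independently with probability $p$.

*Proof of Theorem 2.* If $p<c$, summing (1) gives $W(G)\le c/(1-\rho)=c(1-p)/(c-p)$.

For the lower bounds we use the wrapped butterfly with parameters $d,k\ge2$. Its $kd^k$ nodes are the pairs $(i,x)$ with $i\in\mathbb Z_k$ and $x\in\{1,\dots,d\}^{\mathbb Z_k}$. Node $(i,x)$ links to the $d$ nodes $(i+1,x')$ such that $x'$ agrees with $x$ outside coordinate $i$.

The walks of length less than $k$ that end at a node $v$ form a $d$-ary tree. At each node of this tree other than $v$, activate the edge towards $v$ and no other free edge. The resulting out-degrees are independent copies of
$$D=1+\mathrm{Bin}(d-1,1-p),\qquad\text{with}\qquad \mathbb E\,D^{-1}=\frac{1-p^d}{d(1-p)}.$$

Now take as many disjoint butterflies as fit in $n$ nodes, and give each remaining node one arbitrary link. Counting only the walks in the trees, we get
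$$W_n\ge\Big(1-\frac{kd^k}{n}\Big)\,c\sum_{t=0}^{k-1}\big(\rho(1-p^d)\big)^t. \tag{2}$$
For $p\le c$, let $n$, then $d$, then $k$ tend to infinity. For $p>c$, fix $d$ with $\rho(1-p^d)>1$ and take the largest $k$ with $kd^k\le n/2$. This gives
$$\liminf_{n\to\infty}\frac{\log W_n}{\log n}\ge\frac{\log(\rho(1-p^d))}{\log d}>0. \tag{3}$$
∎

Minimization has no such threshold. Indeed, $P_\mu(\gamma)\ge P_E(\gamma)$ whenever $E(\gamma)\subseteq H$, so $\mathbb E\sum_v\min_\mu\pi_v^\mu\ge c/(1-\beta(1-p))$ for every $p$.

Theorem 2 has an algorithmic counterpart. Consider PI in the form where, at each iteration, every node selects an admissible set of outgoing edges that maximizes the average of the current $h^\mu$ over their heads. The usual error bound $\beta^k$ after $k$ iterations is additive. It says nothing about a score of order $1/n$ until $k$ is of order $\log n$.

**Corollary 4.** *Let $p<c$. On any graph, for a uniformly random target and any initial policy, the expected relative error of PI after $k$ iterations is at most $\rho^{k+1}/(1-\rho)$.*

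*Proof.* Let $Bh=\max_\mu(c\mathbf 1_v+\beta\mathbf P_\mu h)$ be the Bellman operator. Successive value vectors of PI satisfy $h_{k+1}\ge Bh_k$ [Put94], and $h_0\ge B0$. Hence
$$h_k\ge B^{k+1}0\ge c\sum_{t\le k}\beta^t\mathbf P_{\mu_v}^t\mathbf 1_v.$$
The expected errors, summed over $v$, are therefore at most $Q(|\gamma|>k)\le c\rho^{k+1}/(1-\rho)$. We conclude with $\pi_v^*\ge c/n$. ∎

## 3 What happens at the threshold?

At $p=c$, each length contributes at most $c$ to $W(G)$, and only $O(\log n)$ lengths matter. The true order is slightly smaller.

**Theorem 5.** *Fix $c\in(0,1)$.*

1. *If $p=c$, then $\displaystyle W_n=(c+o(1))\frac{\log n}{\log\log\log n}$.*
2. *The lower and upper limits of $\log W_n/\log n$ as $n\to\infty$ are both*
$$\Theta\!\left(\frac{p-c}{\log\log\frac1{p-c}}\right)\quad\text{as }p\downarrow c,$$
*with constants that depend only on $c$.*

The proof follows the reasons why (1) can be loose. At a node of degree $d$, all edges are free with probability $p^d$, and this causes a loss. So long walks must mostly cross nodes of large degree. There, activating many free edges also causes a loss. But if few are active, the surfer is unlikely to take them, and only $n$ targets are available to make up for this.

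Let $\eta\in(0,1/4]$ and $p\in[c,(1+c)/2]$, and let $L$ be large. In this section, constants depend only on $c$ and $\eta$ unless stated otherwise. For a pair $(F,\gamma)$, where $\gamma$ has length $t$ and ends at $v$, we use the following terms.

- A node $u$ is *roomy* if the number $a_u$ of distinct edges of $\gamma$ that leave $u$ is at most $2d_{\hat H}(u)/L$.
- $I$ is the set of steps that leave a roomy node along an edge not used earlier. It depends only on $(\hat H,\gamma)$.
- A step from $u$ is *rare* if it follows a free edge of $\mu_v$, and at most $4d_{\mu_v}(u)/L$ of the edges of $\mu_v$ that leave $u$ are free.
- The pair is *typical* if $|I|\ge(1-\eta)t$ and at most $\eta t$ steps of $I$ follow a free edge without being rare.

**Lemma 6.** *There is a constant $C$ such that, for every graph, every $L\ge C$ and every $t$,*
$$Q(|\gamma|=t,\ \text{not typical})\le2\rho^t\exp(-te^{-CL}).$$

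*Proof.* We treat the two conditions in turn.

**The set $I$ is large.** Consider a step from $u$, and let $a$ be the number of distinct edges out of $u$ used before it. Call the step *clean* if its edge is new and $a+1\le d_{\hat H}(u)/L$. Let $Y$ be the number of steps that are not clean.

Clean steps from roomy nodes lie in $I$. At any other node, fewer than half of the $a_u$ first traversals are clean. Hence $|I|\ge t-2Y$. For $\kappa>0$, Lemma 3 gives
$$A\big(|\gamma|=t,\ |I|<(1-\eta)t\big)\le \rho^te^{-\kappa\eta t/2}\ \mathbb E\sum_{|\gamma|=t}P_H(\gamma)(1-p)^{t-|E(\gamma)|}e^{\kappa Y}. \tag{4}$$

To evaluate the expectation, run the random walk on $H$. Reveal the fixed edges out of a node when the walk first has to leave it, and kill the walk if there are none. Each step contributes a factor: $0$ if the walk is killed, $(1-p)e^\kappa$ for a repeated edge, $1$ for a clean step, and $e^\kappa$ otherwise.

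Take $L\ge16/\eta$ and $\kappa=\min\{p/(2L),\,p^{2L/(1-p)}\}$. Given the past, the factor has mean at most $e^{\kappa\eta/4}$, as the following cases show.

- If $a\ge1$ and $a+1\le d_H(u)/L$, the factor is at most $1$.
- If $a\ge1$ and $a+1>d_H(u)/L$, an edge is repeated with probability $a/d_H(u)>1/(2L)$. The mean is at most $e^\kappa(1-p/(2L))\le1$.
- If $a=0$ and $d_E(u)\le2L/(1-p)$, the walk is killed with probability $p^{d_E(u)}\ge\kappa$. The mean is at most $e^\kappa(1-\kappa)\le1$.
- If $a=0$ and $d_E(u)>2L/(1-p)$, then $d_H(u)$ is binomial with mean above $2L$. Chebyshev's inequality gives $\Pr(d_H(u)<L)\le2/L$, so the mean is at most $1+4\kappa/L\le e^{\kappa\eta/4}$.

Thus (4) is at most $\rho^te^{-\kappa\eta t/4}$.

**Few free steps of $I$ fail to be rare.** Suppose that $Q(F,\gamma)>0$, so that $\mu=\mu_v$ contains $\hat H$. At a roomy node $u$, the number of active free edges is at most
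$$a_u+d_\mu(u)-d_{\hat H}(u)\le 2d_\mu(u)/L+d_\mu(u)-d_{\hat H}(u).$$
If a free step from $u$ is not rare, it follows that $d_{\hat H}(u)/d_\mu(u)<1-2/L$. A pair with more than $\eta t$ such steps therefore satisfies $Q(F,\gamma)\le e^{-2\eta t/L}A(F,\gamma)$. By (1), these pairs have $Q$-mass at most $\rho^te^{-2\eta t/L}$.

Both $\kappa\eta/4$ and $2\eta/L$ are at least $e^{-CL}$ for a suitable $C$. ∎

*Proof of Theorem 5, part 2.* Let $\delta=\log\rho$, so that $\delta\sim(p-c)/(1-c)$ as $p\downarrow c$. Taking $d=\lceil2\log(1/\delta)/\log(1/p)\rceil$ in (3) gives the lower bound $(1-o(1))\,\delta/\log\log(1/\delta)$.

For the upper bound, take $\eta=c/4$. Under $A$, condition on $(\hat H,\gamma)$ with $|I|\ge3t/4$. By Hoeffding's inequality, fewer than $ct/2$ steps of $I$ are free with probability at most $e^{-c^2t/8}$. Outside this event, a typical pair has at least $ct/4$ rare steps.

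For fixed $F$ and $v$, each step of the walk on $\mu_v$ is rare with conditional probability at most $4/L$. So the probability of at least $ct/4$ rare steps is at most $2^t(4/L)^{ct/4}\le L^{-ct/8}$ for large $L$. Summing over $v$ and using Lemma 6, we obtain
$$Q(|\gamma|=t)\le3\rho^t\exp(-te^{-CL})+nL^{-ct/8}. \tag{5}$$

Define $L$ by $e^{-CL}=2\delta$. This $L$ is large when $p$ is close to $c$. Let $t_0=8\log n/(c\log L)$, and use (1) for $t\le t_0$ and (5) for $t>t_0$. With a constant that may depend on $p$,
$$W_n=O(\rho^{t_0})=O\big(n^{8\delta/(c\log L)}\big).$$
Since $\log L\sim\log\log(1/\delta)$, the result follows. ∎

This argument charges only the free steps. To get the exact constant in part 1, we use a perturbation argument to show that the fixed steps are just as unlikely.

*Proof of Theorem 5, part 1.* Here $p=c$ and $\rho=1$. In (2), take $d=\lceil2\log\log n/\log(1/c)\rceil$ and the largest $k$ with $kd^k\le n/\log n$. Then $k\sim\log n/\log\log\log n$ and $(1-p^d)^k\to1$. This proves the lower bound.

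For the upper bound, fix $\eta$ so small that $\theta=1-\eta-3\eta/c>0$. Set
$$L=\frac{\log\log n}{2C},\qquad J=L^{1-\eta},\qquad t_0=\frac{\log n}{(1-2\eta)\theta\log L},\qquad T=\Big\lceil\frac{\log n}{\log(1/\beta)}\Big\rceil .$$
All estimates below are uniform in $G$. We have $Q(|\gamma|\le t_0)\le c(t_0+1)$ and $Q(|\gamma|>T)\le n\beta^{T+1}\le1$. It remains to consider lengths $t\in(t_0,T]$. Note that $T/t_0=O(\log L)$.

For a pair $(F,\gamma)$, let $h=h^{\mu_v}$ be the optimal value vector. It is positive along $\gamma$, because these nodes can reach $v$ in $G$. Define
$$x_i=\frac{h(u_i)}{h(u_{i-1})},\qquad g_i=\min\Big\{1,\max\Big\{0,\frac{\log x_i}{\log J}\Big\}\Big\},\qquad Z=\sum_{i\in I}(\xi_i-c)(1-g_i),$$
where $\xi_i$ is the indicator of $e_i\in F$. We cover the pairs by four classes.

**(a) Pairs that are not typical.** By Lemma 6, their mass is at most $2T\exp(-t_0/\sqrt{\log n})=o(1)$.

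**(b) Pairs with more than $\eta t$ rare steps such that $x_i<J$.** Fix $F$, $v$ and $i$, and let $(X_s)$ be the walk on $\mu_v$ from a uniform node. The walks whose $i$-th step is rare with $x_i<J$ contribute to $\pi^*_v$ at most
$$\sum_u\beta^{i-1}\Pr(X_{i-1}=u)\cdot\frac4L\cdot Jh(u)\le\frac{4J}{L}\,\pi_v^*.$$
Sum over $i\le T$ and $v$, average over $F$, and apply Markov's inequality. The class has mass at most
$$\frac{4JT}{L\eta t_0}W(G)=O(L^{-\eta}\log L)\,W(G)=o(W(G)).$$

**(c) Pairs with $|Z|>\eta t$.** We work under $A$, given $(\hat H,\gamma)$. We claim that changing one $\xi_j$, with $j\in I$, changes every $g_i$ by $O(1/L)$.

The tail $u$ of $e_j$ is roomy, so it has at least $L/2-1$ fixed edges outside $\gamma$. Let $\mu$ be a policy without $e_j$, and let $\mu'=\mu\cup\{e_j\}$. Then $d_{\mu'}(u)\ge L/2$, and
$$h^\mu-h^{\mu'}=(\mathrm{Id}-\beta\mathbf P_{\mu'})^{-1}\,\beta(\mathbf P_\mu-\mathbf P_{\mu'})h^\mu .$$
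The vector $\beta(\mathbf P_\mu-\mathbf P_{\mu'})h^\mu$ vanishes outside $u$, and its entry at $u$ is at most $2h^\mu(u)/L$.

Let $f(w)=\mathbb E_w\beta^{\tau}$, where $\tau$ is the hitting time of $u$ from $w$. This quantity is the same for $\mu$ and $\mu'$. By the Markov property, the $(w,u)$ entry of the inverse above is at most $f(w)/c$, and $f(w)h^\mu(u)\le h^\mu(w)$. Hence $h^{\mu'}\ge(1-\frac2{cL})h^\mu$.

Making $e_j$ fixed therefore multiplies each positive entry of the optimal vector $h$ by a factor in $[1-\frac2{cL},1]$. This proves the claim.

For $i\neq j$ in $I$, averaging over $\xi_j$ first now gives
$$\mathbb E\big[(\xi_i-c)(\xi_j-c)(1-g_i)(1-g_j)\big]=O(1/L).$$
So $\mathbb EZ^2\le t+O(t^2/L)$. By Chebyshev's inequality and (1), the class has mass $O(T/t_0+T/L)=o(t_0)$.

**(d) All other pairs.** Outside (a) and (b), we have $\sum_{i\in I}\xi_i(1-g_i)\le2\eta t$. Outside (c) as well, this gives $c\sum_{i\in I}(1-g_i)\le3\eta t$. Hence $\sum_{i\le t}g_i\ge\theta t$.

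Fix $F$ and $v$. Since $J^{g_i}\le1+x_i$ and $\beta\mathbf P_{\mu_v}h\le h$, the factor $J^{g_i}$ has conditional mean at most $1+1/\beta$ for a step on $\mu_v$ from a node where $h>0$. So the walks of length $t$ that end at $v$ and satisfy $\sum_i g_i\ge\theta t$ have total probability at most
$$(1+1/\beta)^tJ^{-\theta t}\le L^{-(1-2\eta)\theta t}$$
for large $n$. Summing over the $n$ targets and over $t>t_0$ gives a mass of $O(1)$.

Altogether, $W(G)\le ct_0+o(t_0)+o(W(G))$. Since $\log L\sim\log\log\log n$, letting $\eta\to0$ completes the proof. ∎

## 4 How much does a typical page gain?

The polynomial gain does not need a designed graph. Fix $d\ge2$, and let $G$ have the edges $u\to\sigma_a(u)$, where $\sigma_1,\dots,\sigma_d$ are independent uniform permutations of $V$. With all edges active, every node has PageRank $1/n$.

Let $D=1+\mathrm{Bin}(d-1,1-p)$ as before. The function $m(s)=d\,\mathbb E(\beta/D)^s$ decreases strictly from $d$ to $0$ on $[0,\infty)$. Let $q$ be the solution of $m(q)=1$.

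**Theorem 7.** *Fix $c,p\in(0,1)$ and $d\ge2$. For any given node $v$ of this random graph,*
$$\frac{\log\pi_v^*}{\log n}\longrightarrow-\frac1{\max\{1,q\}}\quad\text{in probability.}$$
*In particular, the gain is a positive power of $n$ if and only if $(1-c)(1-p^d)>1-p$.*

The condition never holds for $p\le c$, and it holds for all large $d$ when $p>c$. For $c=0.15$, $d=10$ and $p=1/2$, the exponent is about $-0.76$.

We compare the neighborhood of $v$ with a weighted branching tree, as is done for uncontrolled walks in [CLO17, CP20]. We then show that no policy does much better than sending each node along its best single path.

*Proof.* The last assertion follows from the first, since $m(1)=\rho(1-p^d)$.

We index the edges by the pairs $(u,a)$, so that $F$ is independent of the permutations. Give an edge $e$ out of $u$ the weight $\beta/d_{H\cup\{e\}}(u)$. This weight lies in $[\beta/d,\beta]$ and has the law of $\beta/D$. Edges with distinct tails have independent weights.

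The weight of a walk is the product of the weights of its edges. Under any policy, it bounds $\beta^{|\gamma|}$ times the probability of following $\gamma$ from its first node. Let $\omega(u)$ be the largest weight of a walk from $u$ to $v$, or $0$ if there is none. Choose best paths that form a tree $\mathcal T$ directed towards $v$. Fix $\eta\in(0,1/2)$ and put
$$b=n^{-(1-\eta)/q},\qquad U=\{u:\omega(u)\ge b\},\qquad K=\lceil\log b/\log\beta\rceil=\Theta(\log n).$$
The path of $\mathcal T$ from a node of $U$ stays in $U$ and has length at most $K$. Below, "w.h.p." means with probability tending to $1$.

**Lower bound.** At each node of $\mathcal T$ other than $v$, activate its edge in $\mathcal T$ and no other free edge. This gives $\pi_v^*\ge cb|U|/n$. We show that $U$ is large.

Consider the infinite $d$-ary tree with independent edge weights distributed as $\beta/D$. Let $\bar\omega(x)$ be the weight of the path from $x$ to the root, and let $S=\{x:\bar\omega(x)\ge b\}$.

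The sums $\sum_{|x|=k}\bar\omega(x)^q$ form a martingale of mean $1$, the additive martingale of [Big77]. Its increments have variance $O(m(2q)^k)$, and $m(2q)<1$. It therefore converges in $L^2$ to a limit $M$ of mean $1$. Decomposing at the root gives $\Pr(M=0)=\Pr(M=0)^d$, so $M>0$ almost surely.

Decomposing at the children of $S$ that lie outside $S$ gives $\mathbb E[M\mid S]\le d|S|b^q$. Hence, for every $\varepsilon>0$,
$$\Pr(|S|\le\varepsilon b^{-q})\le\Pr(M\le\sqrt\varepsilon)+d\sqrt\varepsilon .$$
Also $\mathbb E|S|\le(K+1)b^{-q}$. So w.h.p. $n^{1-2\eta}\le|S|\le n^{1-\eta/2}$.

We now generate $(G,F)$ from this tree. Place the root at $v$ and explore $S$ breadth first. When $x\in S$ is placed at $u$, reveal $\sigma_a^{-1}(u)$ for each $a$.

- If this node is new, place the $a$-th child of $x$ there. Draw its free edges conditionally on its $a$-th edge having the weight prescribed by the tree.
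- Otherwise, discard that child and its descendants.

Finally, complete $G$ and $F$ at random. Each weight is independent of what was revealed before it was used, so $(G,F)$ has the correct law.

Given a tree with $|S|\le n^{1-\eta/2}$, each revealed node has been met before with probability $O(|S|/n)$. Each $x\in S$ is thus discarded with probability $O(K|S|/n)=o(1)$. The other elements of $S$ are placed at distinct nodes of $U$. So w.h.p. $|U|\ge|S|/2$, and
$$\pi_v^*\ge\max\{c/n,\ \tfrac c2\,n^{-1/q-2\eta}\}. \tag{6}$$

**Few walks stay inside $U$.** An *$(r,s)$-pattern* in $G$ consists of:

- a tree directed towards $v$ that is the union of paths of weight at least $b$ from $r$ marked nodes, not necessarily distinct;
- $s$ further edges, each from a node of that tree to a marked node.

We count patterns for $r,s\le K$ by adding the paths one at a time. Each path joins the previous ones at one of at most $rK+1$ nodes, through a segment of $\ell\le K$ new edges. There are at most $(dn)^\ell$ choices for this segment. By Markov's inequality, its weight is at least $b$ with probability at most $b^{-q}d^{-\ell}$, independently of the other segments.

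Each further edge has at most $(rK+1)rd$ choices. Any $k=O(\log^2n)$ distinct labelled edges are present with probability at most $(n-k)^{-k}\le2n^{-k}$. The expected number of patterns is therefore at most
$$2(\Lambda n^{1-\eta})^r(\Lambda/n)^s,\qquad\text{where }\Lambda=O(\log^3n). \tag{7}$$

Let $G[U]$ be the subgraph induced by $U$, and call its edges outside $\mathcal T$ *extra*. A cycle of $G[U]$ has some number $r\ge1$ of extra edges. The paths of $\mathcal T$ from their heads, together with these edges, form an $(r,r)$-pattern. Summing (7) over $1\le r=s\le K$ shows that w.h.p. $G[U]$ has no cycle of length at most $K$.

Next, fix an integer $s>1/\eta$. Suppose that at least $s$ extra edges can be reached in $G[U]$ from a node $j$. We can then select $s$ of them in turn, each with its tail on the path of $\mathcal T$ from $j$ or from an earlier head. This yields an $(s+1,s)$-pattern, and by (7) there is w.h.p. none.

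Assume that both conclusions hold. A walk of length at most $K$ from $j$ to $v$ in $G[U]$ is then a simple path, and it is determined by its sequence of extra edges. So for each $j$ there are at most $N=s^s$ such walks.

**Upper bound.** Fix any policy $\mu$ and split $h^\mu(u)$ according to the walk from $u$ to $v$.

- Walks longer than $K$ contribute at most $\beta^{K+1}\le b$.
- Shorter walks inside $U$ contribute at most $N\omega(u)$, and exist only if $u\in U$.
- Any other walk enters $U$ for the last time at one of $K$ possible times, at a node $j$ with $\omega(j)<db/\beta$. For each time, the initial parts have total probability at most $1$. These walks contribute at most $KNdb/\beta$.

Averaging over $u$ gives
$$\pi_v^*\le O(b\log n)+\frac Nn\sum_{u\in U}\omega(u).$$
Counting simple paths as above gives $\mathbb E\sum_{u\in U}\omega(u)^q\le2(K+1)$. On $U$ we have $\omega\le\max\{1,b^{1-q}\}\,\omega^q$. Since $b^{-q}\le n$, it follows that w.h.p.
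$$\pi_v^*\le(b+1/n)\log^2n.$$
Together with (6), and since $\eta$ is arbitrary, this proves the theorem. ∎

For a fixed $p>c$, we have not determined the exact worst-case exponent over all graphs. Theorem 5 gives it only up to a constant factor near the threshold.
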